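# The smallest positive slack in the stop condition for dual relaxed (max,+) problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlesinger, Vodolazskiy and Lopatka stop subgradient descent when a quadratic residual, the slack, falls below a threshold. Their optimality guarantee is proved for zero slack. We estimate the largest threshold σ that forces the slack to be zero.

Let $m$ be the number of labels and $w>0$ the sum of $\log\min(d-1,m)$ over the degrees $d$ in the 2-core of a connected neighbourhood graph. If $m\ge 2^{14}$ and the graph has a spanning tree with degrees at most $m/128$, then $\log(1/\sigma)$ has order $mw$, up to an additive logarithmic term. If $m$ and the minimum degree tend to infinity and some spanning tree has degrees $o(m)$, then $\log(1/\sigma)=(1+o(1))mw$. Under the same assumptions, subgradient descent with any bounded steps may need $2^{\Omega(mw)}$ iterations to reach zero slack, even for polynomially bounded qualities. On square fields with three or more labels and hard constraints, an exponentially small slack is compatible with a wrong label in half of the pixels.

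**Key words:** Labeling problem, relaxation, local polytope, stop condition, subgradient descent, lower bound

## 1 Introduction: definition of main concepts

Let $T$ be a set of $n\ge2$ pixels and $K$ a set of $m\ge 2$ labels. Let $\mathcal T$ be a set of unordered pairs of distinct pixels such that the graph $(T,\mathcal T)$ is connected. The neighbours of $t$ form the set $N(t)$. As in [1], the words *vertex* and *edge* are reserved for $(t,k)$ and $((t,k),(t',k'))$, $tt'\in\mathcal T$. Elements of $\mathcal T$ will be called *pairs*. The symbol $\log$ denotes the binary logarithm.

A problem is given by vertex qualities $q$ and edge qualities $g$. For vertex weights $\alpha$ and edge weights $\beta$ put

$$\Delta_{tt'}(k)=\alpha(t,k)-\sum_{k'\in K}\beta((t,k),(t',k')),\qquad G(\alpha,\beta)=\langle q,\alpha\rangle+\langle g,\beta\rangle . \tag{1}$$

Non-negative weights form a *relaxed labeling* if every $\alpha(t,\cdot)$ sums to 1 and all $\Delta_{tt'}(k)$ vanish.

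Numbers $\varphi_{tt'}(k)$ transform a problem into an equivalent one with the qualities

$$q(t,k)-\sum_{t'\in N(t)}\varphi_{tt'}(k),\qquad g((t,k),(t',k'))+\varphi_{tt'}(k)+\varphi_{t't}(k') . \tag{2}$$

The *power* $P(\varphi)$ is the sum, over all pixels and pairs, of the largest of the qualities (2) in that pixel or pair. By duality its minimum $P^*$ equals the maximum of $G$ over relaxed labelings. Subgradient descent is the process

$$\varphi^1=0,\qquad \varphi^{i+1}=\varphi^i-\gamma_i\xi^i,\qquad \xi^i\in\partial P(\varphi^i). \tag{3}$$

A *pattern* consists of a non-empty set $K_t\subset K$ for each pixel and a non-empty set $R_{tt'}\subset K\times K$ for each pair. The corresponding vertices and edges are called *admitted*. The *slack* of the pattern is

$$S=\min\sum_{t\in T}\sum_{t'\in N(t)}\sum_{k\in K}\Delta_{tt'}(k)^2 . \tag{4}$$

The minimum is over non-negative weights that vanish outside the pattern and satisfy $\sum_k\alpha(t,k)=1$ for every $t$.

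Fix $\delta>0$. The pattern of a problem admits the vertices and edges whose quality is within $\delta$ of the maximum in their pixel or pair. Let $S^i$ be the slack of this pattern for the qualities (2) with $\varphi=\varphi^i$.

## 2 The smallest positive slack

Theorem 1 of [1] states that $S^i=0$ implies $P(\varphi^i)\le P^*+\delta(n+|\mathcal T|)$. Theorem 2 of [1] states that $S^i=0$ for some $i$, provided $\gamma_i\to0$ and $\sum\gamma_i=\infty$. The stop condition proposed there is the weaker inequality $S^i<\varepsilon$. No rule for choosing $\varepsilon$ and no bound on $i$ is given.

Both questions lead to the number

$$\sigma=\text{the smallest positive slack of a pattern on }(T,\mathcal T)\text{ with }m\text{ labels}. \tag{5}$$

Every pattern belongs to some problem: give quality $0$ to everything admitted and a quality below $-\delta$ to the rest. Hence $S<\varepsilon$ implies $S=0$ for all problems if and only if $\varepsilon\le\sigma$.

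The closest earlier result is the universality theorem of Průša and Werner [2]. They represent any rational polytope by the relaxed labelings of a three-label problem, also a planar one. Exponentially small slacks follow on the graphs that their reduction builds. We take from them the encoding of linear equations by admitted edges and the use of repeated doubling. Here the graph and the number of labels are prescribed, and we ask for the exponent.

Related extremal questions have been studied without a graph. Håstad [3] and Alon and Vũ [4] used Hadamard matrices to show that the determinant bound for dense 0/1 and $\pm1$ systems is nearly attained. Deza, Onn, Pokutta and Pournin [5] bound the distance between disjoint lattice polytopes. In a labeling problem each equation must be placed on a pair, and the equations on one pair cannot share variables.

## 3 Finding the upper and lower bound of the smallest slack

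The *core* of the graph is what remains after pixels with at most one neighbour have been repeatedly deleted. Let $d(t)$ be the degree of $t$ in the core. A core pixel with $d(t)\ge3$ will be called a *branch pixel*, and we put

$$w(t)=\log\min\{d(t)-1,\ m\}\ \ge 1 . \tag{6}$$

Let $w$ be the sum of $w(t)$ over all branch pixels. For a subtree $U$ of the graph, not necessarily induced, let $B(U)$ be the set of branch pixels of the graph that lie in $U$.

**Theorem 1.** *For every connected graph and every $m\ge2$,*

$$\log\frac1\sigma\le m\cdot\max_U\sum_{t\in B(U)}\big(w(t)+2\big)+\log(2|\mathcal T|m^3), \tag{7}$$

*where the maximum is over subtrees with degrees at most $m+1$.*

**Theorem 2.** *Let $h\ge128$ and $m\ge h^2$. Let $U$ be a subtree with degrees at most $m/h$ and $B(U)\neq\emptyset$. Then some pattern has $0<S\le2^{-E}$, where*

$$E=m\sum_{t\in B(U)}\max\Big\{\frac1h,\ \Big(1-\frac{39}h\Big)\big(w(t)-2\log h-1\big)\Big\}. \tag{8}$$

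For $h=128$ each term of the sum (8) is at least $w(t)/2048$. Since $w(t)+2\le3w(t)$, the two bounds have the same order.

**Corollary 1.** *Let $m\ge2^{14}$ and $w>0$, and let the graph have a spanning tree with degrees at most $m/128$. Then*

$$\frac{mw}{2048}\le\log\frac1\sigma\le3mw+\log(2|\mathcal T|m^3).$$

If the core is non-empty, the numbers $d(t)-2$ sum to $2(|\mathcal T|-n)$. So for bounded degrees $mw$ has order $m(|\mathcal T|-n)$, whatever the lengths and positions of the cycles. A construction that spends a separate cycle on each doubling cannot give this, because a cubic graph of logarithmic girth has only $O(n/\log n)$ disjoint cycles.

For large degrees the leading constants agree as well. It is enough to let $h$ tend to infinity sufficiently slowly.

**Corollary 2.** *Let $m$ and the minimum degree tend to infinity, and let the graph have a spanning tree with degrees $o(m)$. Then*

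$$\log\frac1\sigma=(1+o(1))\,m\sum_{t\in T}\log\min\{|N(t)|,m\}.$$

For example, $\sigma=m^{-(1+o(1))nm}$ on the complete graph with $n\ge m\to\infty$.

Some assumption on spanning trees is necessary. On the complete bipartite graph $K_{3,n-3}$ the number $w$ grows linearly with $n$, while the maximum in (7) is $O(m)$.

## 4 Constructing a pattern with a small slack

The construction for Theorem 2 uses the cycles of the graph only to make certain weights equal and to deliver them to each branch pixel from all sides. The arithmetic is then done inside single pixels.

### 4.1 Systems of equations

Give each pixel at most $m$ *variables*, identified with distinct labels. An *equation on the pair* $tt'$ has the form $\sum_{x\in X}x=\sum_{x\in X'}x$, where $X$ and $X'$ are non-empty sets of variables of $t$ and $t'$ respectively. A *system* is a set of such equations with two properties:

1. A variable is used at most once on each pair.
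2. On each pair, both pixels have an unused variable.

The pattern of a system admits the variables as vertices. On each pair it admits the *blocks* $X\times X'$ of its equations, and one further block formed by the unused variables of the two pixels.

**Lemma 1.** *The slack of this pattern is zero if and only if the system has a non-negative solution that sums to 1 in each pixel.*

*Suppose that values $\hat\alpha\ge a>0$ sum to 1 in each pixel and satisfy all equations except one, which is violated by $\eta$. Then there are weights $\hat\beta$ on the admitted edges, all at least $a^2$ and summing to 1 on each pair, with $\sum\Delta_{tt'}(k)^2\le2\eta^2$.*

### 4.2 Constants

**Lemma 2.** *Suppose a branch pixel exists, and let $l\ge1$. One can place $6l+1$ variables in every core pixel and connect all of them by equations of the form $x=x'$, using each variable at most once on each pair. This can be done so that on every core pair containing a branch pixel, at least $l$ of these variables remain unused in each of the two pixels.*

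Put $s=\lfloor m/h\rfloor$ and $J=\lceil\log m\rceil+2$. Apply Lemma 2 once for each *level* $j=0,\dots,J$, with new variables each time and with

$$l_0=3s+4,\qquad l_j=\begin{cases}\lfloor m/2^{j+1}\rfloor+4,& 2^{j+1}\ge h,\\ 4,&\text{otherwise}\end{cases}\quad(j\ge1). \tag{9}$$

These variables will be called *constants*. Every pixel also receives one *spare* variable.

Fix a core pair $t_0u_0$ containing a branch pixel, and place the following equations on it, always taking unused constants.

1. For each $j<J$, a constant of level $j+1$ in $t_0$ equals the sum of two constants of level $j$ in $u_0$.
2. The spare variable of $t_0$ equals a constant of level $J$ in $u_0$.

If $b$ denotes the value of level 0, then level $j$ has the value $2^jb$. The other spare variables occur in no equation and are called *free*.

### 4.3 Dividers

The *deviation* of a variable is its value minus $b$. In a branch pixel $t$ we can require the deviations of a set $X$ of variables to sum to zero. We place on a core pair $tu$ the equation between $X$ and unused constants of $u$ with total value $|X|b$. Formulas (10) and (11) are written in deviations.

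A *divider* is a sequence of stages in one branch pixel. Its input variable is already used on a pair $e_{\rm in}$. Its output variable has to be unused on a pair $e_{\rm out}$, which may coincide with $e_{\rm in}$. Let $p$ be the largest number of the form $2^i$, $i\in\mathbb Z$, that does not exceed $\min\{(d(t)-2)/2,\ s\}$.

**The case $p<h$.** Choose three distinct core pairs $e_1,e_2,e_3$ at $t$ with $e_3\ne e_{\rm in}$. A stage with input $x$ has three new variables and the equations

$$y+z=0\ \text{ on }e_1,\qquad y+z'=0\ \text{ on }e_2,\qquad z+z'+x=0\ \text{ on }e_3 . \tag{10}$$

Only constants of level 0 are used. The equations give $y=x/2$ and $z=z'=-x/2$. The variable $y$ is the input of the next stage, and there are $s$ stages. One of the variables $y,z,z'$ of the last stage is unused on $e_{\rm out}$ and serves as the output.

**The case $p\ge h$.** Let $H$ be the symmetric $p\times p$ Sylvester–Hadamard matrix, whose first row consists of ones. Put $M_{ij}=(H_{ij}+1)/2$. A stage with input $x$ has $2p$ new variables and the $2p$ equations

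$$\begin{cases} z_i+\sum_jM_{ij}y_j=0, & i=1,\dots,p,\\ \sum_iz_i=0,\\ \sum_iM_{i2}z_i+x=0,\\ \sum_iM_{ij}z_i+y_{j-1}=0,& j=3,\dots,p.\end{cases} \tag{11}$$

They are placed on $2p$ distinct core pairs at $t$ other than $e_{\rm in}$ and $e_{\rm out}$, in the same way for every stage. Each equation has $p+1$, $p$ or $p/2+1$ terms. It therefore takes one constant of value $pb$ or $pb/2$ and at most one of value $b$.

The output is $y_p$, and we show in the Appendix that $y_p=(4/p)^{p-1}x$. There are $\lfloor(1-36/h)m/(2p)\rfloor$ stages, each taking the previous output as its input.

### 4.4 The whole system

1. Create the constants and spare variables of Section 4.2.
2. Number the pixels of $B(U)$ as $t_1,\dots,t_r$ in depth-first order on $U$, starting from one of them.
3. Create a variable in $t_1$ and equate it to a constant of level 1 in a core neighbour. Its deviation is $b$, and it is the input in $t_1$.
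4. Place a divider in each $t_i$.
5. Copy the output in $t_i$ along the path of $U$ to $t_{i+1}$, creating a new variable in each pixel entered. The last copy is the input in $t_{i+1}$.
6. Equate the output in $t_r$ to a constant of level 0 in a core neighbour. This is the *last equation*.

The pairs $e_{\rm in}$ and $e_{\rm out}$ of each divider are those used in steps 3, 5 and 6.

**Lemma 3.** *Under the assumptions of Theorem 2 this is a system with at most $m$ variables in each pixel, and it has the following properties.*

*(a) The equations other than the last have exactly one solution that sums to 1 in each pixel. All its values are at least $1/(16m^2)$. It violates the last equation by a number $\eta$ with $0<2\eta^2\le2^{-E}$.*

*(b) If real values sum to 0 in each pixel and satisfy the equations other than the last with errors at most 1, then their absolute values are at most $(nm)^{O(1)}$.*

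Theorem 2 follows from Lemmas 1 and 3(a). Part (b) is needed in the next section.

## 5 Number of iterations of the subgradient descent

The smallest positive slack gives a quantitative form of Theorem 2 of [1]. In both theorems of this section $C$ is an absolute constant.

**Theorem 3.** *Let all qualities lie in $[-W,0]$ and let $\gamma_i=i^{-1/2}$. Then $S^i=0$ for some*

$$i\le\frac1\sigma\,\big(nm(1+W)(1+1/\delta)\big)^C .$$

No bounded sequence of steps avoids an exponential number of iterations.

**Theorem 4.** *Let $h$, $m$, $U$ and $E$ be as in Theorem 2, and let $\delta,\Gamma>0$. There is a problem with qualities $0$ and $-W$, where $W=\delta+\Gamma(nm)^C$, with the following property. For all steps $0<\gamma_i\le\Gamma$ and all choices of subgradients, $S^i>0$ whenever*

$$\gamma_1+\dots+\gamma_{i-1}\le\Gamma\,2^{E/2}. \tag{12}$$

Thus at least $2^{E/2}$ iterations are needed, even if the steps are chosen with full knowledge of the problem. For $\gamma_i=1/i$ the number is doubly exponential in $E$.

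For $\gamma_i=i^{-1/2}$ at least $2^{E-2}$ iterations are needed. For these steps, fixed $\delta$ and the qualities of Theorem 4, the bound of Theorem 3 is therefore tight up to a factor $\sigma^{-o(1)}$ in the setting of Corollary 2.

## 6 False stop on the square field

The experiments in [1] compare the slack condition with the usual consistency condition. A pattern is called *consistent* if some vertices survive the following process: repeatedly delete an admitted vertex that has no admitted edge to a remaining vertex of some neighbouring pixel. Zero slack implies consistency. For positive $\varepsilon$, either condition was observed in [1] to be the stricter one.

The next example uses the same neighbourhood and the same values of qualities as the experiment with lines in [1].

**Theorem 5.** *Let $T$ be a square field with four-neighbour structure and side divisible by 12. Let $m\ge3$ and $\delta<1$. There is a problem with vertex qualities in $\{0,-1\}$ and edge qualities in $\{0,-\infty\}$ such that:*

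*(a) its slack is less than $4^{-\lfloor(m-1)/2\rfloor(n/12-1)}$;*

*(b) its pattern is not consistent;*

*(c) its power is $0$, whereas $P^*=-n/2$;*

*(d) it has only one relaxed labeling of finite quality. This labeling is integral, and in half of the pixels its label is not admitted.*

For three labels the slack is below $10^{-6}$ on a $12\times12$ field and below $10^{-461}$ on a $96\times96$ field. With any larger $\varepsilon$ the stop condition holds before the first step.

On the other hand, Theorem 1 gives $\sigma\ge12^{-nm}/(4nm^3)$ on the field. So on these fields, for every $m\ge3$, the largest $\varepsilon$ for which the slack condition always implies consistency is $2^{-\Theta(nm)}$.

## 7 Concluding remarks

The results limit two ways of strengthening [1]. The hypothesis $S=0$ of its optimality guarantee cannot in general be replaced by $S<\varepsilon$ unless $\varepsilon$ is exponentially small (Theorem 5). Its finite termination theorem cannot be given a polynomial bound (Theorem 4).

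A moderate $\varepsilon$ remains useful when the current qualities are finite and of moderate range. Nearly feasible weights can then be repaired with a small loss of quality, as Savchynskyy and Schmidt [6] show. They also point out that such repair may fail for hard constraints.

Two cases are not settled here. For general graphs with $3\le m<2^{14}$ we prove only Theorem 1; the constants in Theorem 2 have not been optimized. For graphs without a spanning tree of small degree, our two bounds refer to subtrees whose permitted degrees differ by a constant factor, and they need not match.

## A Appendix

**Proof (Theorem 1).** Take a pattern with $S>0$. Let $V$ be the minimum, over relaxed labelings, of the total weight of non-admitted vertices and edges. Then $V>0$.

*Step 1: comparing $V$ and $S$.* Let $(\alpha,\beta)$ attain (4). On a pair $tt'$, scale down the rows of $\beta$ whose sums exceed $\alpha(t,\cdot)$, and then the columns whose sums exceed $\alpha(t',\cdot)$. The remaining weight is at least $1-\|\Delta_{tt'}\|_1-\|\Delta_{t't}\|_1$. Complete the array to one with the required row and column sums. Only the added weight can lie on non-admitted edges. By the Cauchy–Schwarz inequality,

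$$V^2\le2|\mathcal T|\,m\,S. \tag{13}$$

*Step 2: a minimal subgraph.* Let $F$ be an inclusion-minimal subgraph on which the restricted pattern has $V(F)>0$. It is connected, and $V\ge V(F)$.

Suppose that deleting a non-empty set $X$ of pixels leaves $c\ge2$ components of $F$. For each component consider the relaxed labelings, supported on the pattern, of the part of $F$ spanned by this component and $X$. Their vertex weights on $X$ form a convex set in an affine space of dimension $(m-1)|X|$. These $c$ sets have no common point, but by minimality any $c-1$ of them do. Helly's theorem gives $c\le(m-1)|X|+1$.

Win's theorem [7] states, for $D\ge3$, that a connected graph has a spanning tree with degrees at most $D$ if deleting any set $X$ leaves at most $(D-2)|X|+2$ components. So $F$ has a spanning tree $U$ with degrees at most $m+1$.

*Step 3: removing pixels of small degree.* We now allow loops, parallel pairs and empty sets $K_t$.

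First, repeatedly delete a pixel $t$ of degree 1, and remove from its neighbour every label that has no admitted edge to $K_t$. Then repeatedly replace a loop-free pixel $t$ of degree 2 by a single pair, whose relation is the composition of the two old relations through $K_t$.

Neither operation increases $V$. In the second one we glue the two edge distributions along their common marginal, and in both a new violation implies an old one. Both operations preserve $V>0$, because a relaxed labeling without violations extends back by choosing a witness label in $K_t$.

We end with one of three graphs.

1. A single pixel without loops. Then $V=1$.
2. A single pixel with one loop. Then $\beta$ is a circulation on $K$ of total weight 1, and hence a mixture of uniform distributions on cycles of length at most $m$. So $V\ge1/m$.
3. A multigraph with all degrees at least 3. Its pixels belong to $B(U)$, and the degree of $t$ is at most $d(t)$.

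In the first two cases (13) proves (7).

*Step 4: the third case.* Let the multigraph have $n_0$ pixels, and let $(\alpha,\beta)$ be an extreme relaxed labeling that attains $V$. On each pair the edges of positive weight form a forest on two copies of $K$, since a cycle would permit an alternating perturbation. Each component of this forest, isolated vertices included, gives an equation

$$\sum_{k\in X}\alpha(t,k)=\sum_{k'\in X'}\alpha(t',k'),$$

where $X$ and $X'$ are its two sides.

These equations, together with $\sum_k\alpha(t,k)=1$, determine $\alpha$. Indeed, a non-zero solution of the homogeneous system would extend along the forests to a perturbation of $\beta$ within its support, contradicting extremality. Moreover, peeling leaves expresses $\beta$ as integer combinations of $\alpha$. Hence $V\ge1/|\det Z|$, where $Z$ is a non-singular $n_0m\times n_0m$ submatrix of the system.

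The entries of $Z$ are $0$ and $\pm1$, and each row has at most $2m$ non-zero entries. If $d(t)-1\le m$, a column of pixel $t$ has at most $d(t)+1\le2^{w(t)+1}$ non-zero entries.

Suppose there are $j\ge1$ other pixels. Each of them has $2^{w(t)+1}=2m$. Their $jm$ columns contain at most $2n_0m^2$ non-zero entries in total. By the inequality of means, the product of the squared norms of these columns is at most

$$(2mn_0/j)^{jm}\le(2m)^{jm}\,2^{n_0m}.$$

Hadamard's inequality now gives $\log(\det Z)^2\le m\sum_{t\in B(U)}(w(t)+2)$. Together with (13) this proves (7). ∎

**Proof (Lemma 1).** If the slack is zero, both sides of each equation equal the total weight of its block. Conversely, given a solution, take a normalized product of the vertex weights on each block.

For the second claim, on each block $X\times X'$ of a pair $tt'$ put

$$\hat\beta((t,k),(t',k'))=\frac{\hat\alpha(t,k)\,\hat\alpha(t',k')}{\sum_{l\in X'}\hat\alpha(t',l)}\ge a^2 .$$

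The row sums are exact. The column sums are wrong only in the block of the violated equation and in the block of unused variables on the same pair. In each of these two blocks the errors have one sign and total absolute value $|\eta|$. ∎

**Proof (Lemma 2).** The core splits into *threads*. These are paths, possibly closed, that join branch pixels and have inner pixels of degree 2. Orient each thread arbitrarily.

Choose three thread ends at each branch pixel. The chosen incidences form a bipartite multigraph with degree 3 at branch pixels and degree at most 2 at threads. By König's edge-colouring theorem they can be properly coloured with three colours. In each colour every branch pixel selects one thread, and no thread is selected twice. Every thread is unselected in some colour.

For each colour form two spanning subgraphs of the core. In one, delete the first pair of every unselected thread. In the other, delete the last pair. This gives subgraphs $F_1,\dots,F_6$, and every core pair containing a branch pixel is absent from one of them. Each component of $F_i$ has as many pairs as pixels, so it contains exactly one cycle.

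Fix a spanning tree $F_0$ of the core. On each cycle of each $F_i$ choose a pair outside $F_0$ and call it *closing* for $F_i$.

Give every core pixel a variable $x_0$ and six groups of $l$ variables. Equate the copies of $x_0$ along $F_0$. Equate the copies of each variable of group $i$ along the non-closing pairs of $F_i$.

Let $uu'$ be closing for one or more subgraphs. List the variables of the corresponding groups as $x_1,\dots,x_L$, and place on $uu'$ the equations

$$x_j(u)=x_{j+1}(u'),\qquad j=0,\dots,L-1 .$$

No variable is used twice on this pair. The earlier equations connect $x_j(u)$ with $x_j(u')$ for every $j$, so the whole list is connected to $x_0$. Every component of every $F_i$ has a closing pair, so all variables are connected. On a pair absent from $F_i$, group $i$ is unused in both pixels. ∎

**Proof (Lemma 3).** *Counting.* A divider of type (10) uses at most $3s$ constants of level 0 on a pair. A divider of type (11) uses at most $\lfloor m/(2p)\rfloor$ constants of each of the levels $0$, $\log p-1$ and $\log p$. So a divider uses at most $l_j-4$ constants of level $j$ on a pair.

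The equations on $t_0u_0$ and those of steps 3 and 6 use at most three more constants of any one level on one side of a pair. Thus there are enough constants, and one remains unused in $t_0$ on the pair $t_0u_0$. In all other cases the spare variable is unused. By construction no other variable is used twice on a pair.

The number of constants in a core pixel is

$$\sum_j(6l_j+1)\le 30m/h+25(\log m+4)\le34m/h,$$

because $25(\log m+4)\le4\sqrt m\le 4m/h$ for $m\ge h^2\ge2^{14}$.

The paths of step 5 traverse each pair of $U$ at most once in each direction, so they create at most $s$ variables in a pixel. Counting the spare variable and the variable of step 3, a pixel has at most $36m/h$ variables outside its divider. The divider has at most $(1-36/h)m$.

*One stage of (11).* Put $Y=\sum_jy_j$. From $H^2=pI$, and from the fact that all rows of $H$ except the first sum to zero, we get

$$(M^2y)_1=\frac p2(y_1+Y),\qquad (M^2y)_j=\frac p4(y_j+y_1+Y)\quad(j\ge2). \tag{14}$$

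Substitute $z=-My$ into the other equations of (11). They become

$$y_1+Y=0,\qquad y_2=\frac4p\,x,\qquad y_j=\frac4p\,y_{j-1}\quad(j\ge3).$$

The solution is unique, and $y_p=(4/p)^{p-1}x$. Since $y_1=-\frac12\sum_{j\ge2}y_j$ and $p\ge16$, we have $\sum_j|y_j|\le|x|/2$. So all new deviations are at most $|x|/2$ in absolute value, as they are in (10).

*Part (a).* The equations other than the last express every variable $x$, except the free spare ones, as $c_xb$. Here $c_x=2^j$ for constants of level $j$, and $c_x=2^J\in[4m,8m)$ for the spare variable of $t_0$. For all other variables $c_x\in[1/2,2]$.

The sum in $t_0$ determines $b$, with $1/(8m^2)\le b\le1/2$. Any other core pixel has the same constants as $t_0$, and its remaining non-spare variables total at most $2mb$. Its spare variable is therefore at least $2^Jb-2mb\ge2mb$. A pixel outside the core has only its spare variable, since simple paths between core pixels stay in the core. So all values are at least $1/(16m^2)$.

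Let the divider in $t$ multiply the absolute deviation by $2^{-a(t)}$. The last equation is violated by $\eta=b\,2^{-\sum a(t)}>0$. It remains to show that $2a(t)/m$ is at least the corresponding term of the sum (8).

By the maximality of $p$, either $d(t)-1<4p+1\le6p$ or $m/h<s+1\le2p$. In both cases

$$w(t)\le\log p+\log h+1. \tag{15}$$

If $p<h$, then $2a(t)=2s\ge m/h$. By (15) the second entry of the maximum in (8) is then negative.

If $p\ge h$, there are at least $(1-38/h)m/(2p)$ stages, because $p\le m/h$. Each contributes $(p-1)(\log p-2)$ to $a(t)$, so

$$2a(t)\ge m(1-39/h)(\log p-2).$$

This exceeds $m/h$. Also, (15) gives $\log p-2\ge w(t)-2\log h-1$. This proves (a).

*Part (b).* Let $b$ be the value of one fixed constant of level 0. Subtract $c_xb$ from each variable $x$ other than the free spare ones. The errors do not change, and the fixed constant becomes 0.

Two constants of one level are joined by at most $nm$ equations, so they differ by at most $nm$. The equations between levels then show that all constants, and the spare variable of $t_0$, are $O(2^Jnm)=O(nm^2)$. Consequently the first input is $O(nm^2)$, and (10), (11) and the copying equations hold with errors at most $e=O(nm^2)$.

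With such errors, (14) gives $y_1+Y=O(e)$, and each of the recurrences for $y_2,\dots,y_p$ holds up to $O(e)$. So a stage with input $x$ has output at most $|x|+O(e)$ and all variables at most $|x|+O(me)$ in absolute value. The same holds for (10). There are at most $nm$ stages and copies, so all shifted values are $O(n^2m^3)$.

The zero sum in $t_0$ now bounds $|b|$ by a polynomial in $nm$. This bounds the original values. The zero sums in the other pixels bound the free spare variables. ∎

In the next two proofs we write $x=(\alpha,\beta)$ and $Ax=-\Delta$. Then

$$P(\varphi)=\max_x\,\big[G(x)+\langle Ax,\varphi\rangle\big], \tag{16}$$

where $x$ consists of one probability distribution for each pixel and each pair. The subgradients are the vectors $Ax$ for maximizing $x$, and their Euclidean norms are at most $2n$. Changing $\varphi$ by a vector of norm $\tau$ changes each quality (2) by at most $n\tau$.

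**Proof (Theorem 3).** Let $S>0$ be the slack at $\varphi$, and let $Q$ be the set of those $x$ in (16) that are supported on the pattern. Let $z$ be the point of $AQ$ nearest to the origin. Then $\|z\|^2\ge S$, and $\langle Ax,z\rangle\ge\|z\|^2$ on $Q$.

Put $\tau=\delta/(2n)$. At the point $\varphi-\tau z/\|z\|$ the maximum in (16) is still attained on $Q$, so the power there is at most $P(\varphi)-\tau\|z\|$. Hence

$$P(\varphi)-P^*\ge\frac{\delta\sqrt\sigma}{2n}. \tag{17}$$

Next we find a minimizer $\varphi^*$ with entries at most $W$ in absolute value. Start from any minimizer and treat the ordered pairs $(t,t')$ in turn. Raise each $\varphi_{tt'}(k)$ until the largest quality in row $k$ reaches the maximum on the pair. This does not increase the power. Afterwards $\varphi_{tt'}(k)$ equals a constant minus $\max_{k'}[g((t,k),(t',k'))+\varphi_{t't}(k')]$, so it varies with $k$ by at most $W$. Finally, adding a constant to $\varphi_{tt'}(\cdot)$ does not change the power.

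Summing the inequalities

$$\|\varphi^{j+1}-\varphi^*\|^2\le\|\varphi^j-\varphi^*\|^2-2\gamma_j(P(\varphi^j)-P^*)+4n^2\gamma_j^2$$

gives the usual estimate

$$\min_{j\le i}P(\varphi^j)-P^*\le\frac{n^2mW^2+4n^2(1+\ln i)}{2\sqrt i}.$$

If $S^1,\dots,S^i$ are all positive, comparison with (17) bounds $\sqrt i/(1+\ln i)$ by $n^3(mW^2+4)/(\delta\sqrt\sigma)$. By Theorem 1, $\log(1/\sigma)$ is at most a polynomial in $nm$. The claim follows. ∎

**Proof (Theorem 4).** Take the pattern of Section 4. Give quality $0$ to admitted vertices and edges and $-W$ to the others. Let $Q$ be the set of those $x$ in (16) that are supported on this pattern. Let $Q_0$ be the space of real arrays supported on the pattern with zero sum in each pixel and pair.

By Lemmas 1 and 3(a) there is $\hat x\in Q$ whose admitted entries are all at least $\mu=(16m^2)^{-2}$, and for which $\rho=A\hat x$ satisfies $\|\rho\|\le2^{-E/2}$.

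*Step 1: every $\psi\in AQ_0$ equals $Av$ for some $v\in Q_0$ with $\|v\|_\infty\le L\|\psi\|$, where $L=(nm)^{O(1)}$.*

Take any preimage $(\alpha,\beta)\in Q_0$. Summing over the rows and over the columns of a block shows that $\alpha$ satisfies every equation with error at most $2m\|\psi\|$. Lemma 3(b) bounds $\alpha$, and hence all row and column sums of $\beta$, by $(nm)^{O(1)}\|\psi\|$. In each block replace $\beta$ by the array that has the same sums and is supported on one row and one column. This gives $v$.

*Step 2: the iterates remain bounded.* Let $i$ satisfy (12), and suppose that at $\varphi^1,\dots,\varphi^{i-1}$ all maximizers in (16) lie in $Q$. We show that $\|\varphi^i\|\le R$ for a number $R=\Gamma(nm)^{O(1)}$ independent of $W$.

Put $\kappa=\mu/(2L)$. If $\|\rho\|>\kappa$, then $2^{E/2}<1/\kappa$, and (12) gives $\|\varphi^i\|\le2n\Gamma/\kappa$.

Let $\|\rho\|\le\kappa$. Write $\varphi^j=\psi^j+\chi^j$ with $\psi^j\in AQ_0$ and $\chi^j\perp AQ_0$. For $j<i$ we have $\xi^j-\rho\in AQ_0$. Therefore

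$$\|\chi^i\|\le\|\rho\|\sum_{j<i}\gamma_j\le\Gamma .$$

Both $G(x)$ and $\langle Ax,\chi^j\rangle$ are constant on $Q$. So the point that defines $\xi^j$ maximizes $\langle Ax,\psi^j\rangle$ over $Q$. If $\psi^j\neq0$, take $v$ from Step 1 for $\psi=\psi^j$. The point $\hat x+\mu v/(L\|\psi^j\|)$ belongs to $Q$, and hence

$$\langle\xi^j,\psi^j\rangle\ge\langle\rho,\psi^j\rangle+2\kappa\|\psi^j\|\ge\kappa\|\psi^j\| .$$

It follows that

$$\|\psi^{j+1}\|^2\le\|\psi^j\|^2-2\gamma_j\kappa\|\psi^j\|+4n^2\gamma_j^2 .$$

The norm does not grow when it is at least $2n^2\Gamma/\kappa$, and in one step it grows by at most $2n\Gamma$. So $R=\Gamma(1+2n+2n^2/\kappa)$ works in both cases.

*Step 3.* Choose $C$ so that $W>\delta+2nR$. Whenever $\|\varphi\|\le R$, every vertex or edge outside our pattern is more than $\delta$ below the maximum. The current pattern is then contained in ours, so its slack is positive, and all maximizers in (16) lie in $Q$. Induction on $i$, using Step 2, completes the proof. ∎

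**Proof (Theorem 5).** Put $r=\lfloor(m-1)/2\rfloor$. Cut the upper half of the field into $n/12$ boxes with two rows and three columns. Order the boxes along a snake that ends next to the lower half.

Each pixel of a box has the variables $a_1,a'_1,\dots,a_r,a'_r$ and a spare label $0$. In the last box only $a_1$, $a_1'$ and $0$ are present. Each pixel of the lower half has $a_1$ and $0$. Place the following equations.

1. On the five pairs of a spanning tree of each box: $a_j=a_j$ and $a'_j=a'_j$.
2. On the sixth pair of the box: $a_j=a'_j$ and $a'_j=a_j$.
3. On the seventh pair: $a_{j+1}=a_j+a'_j$, whenever $a_{j+1}$ is present.
4. On one pair between consecutive boxes: $a_1$ of the later box equals $a_r+a'_r$ of the earlier one.
5. On one pair between the last box and the lower half: $a_1$ of the lower half equals $a_1+a'_1$ of the box.
6. On all pairs of the lower half: $a_1=a_1$.

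Take the pattern of this system and delete the edge $(a_1,a_1)$ on one tree pair of the first box. Give the remaining admitted edges quality $0$ and all other edges $-\infty$. Give quality $-1$ to the label $0$ in the lower half and to all labels that are not variables. Give quality $0$ to the other vertices. The power is $0$.

Assign $a_1=1$ in the lower half and $a_1=a_1'=1/2$ in the last box, and continue backwards by halving. The values in each pixel total at most 1, and the label $0$ takes the rest. All equations hold. In the first box $a_1=\eta=2^{-1-r(n/12-1)}$. The deleted edge causes two residuals equal to $\eta$, so $S\le2\eta^2$. This proves (a).

At the ends of the deleted edge the label $a_1$ has no admitted edge on that pair. By equations 1 it is removed from the whole first box. Equations 2 then remove $a_1'$, equations 3 remove $a_2$, and so on, until $a_1$ is removed from the lower half. The label $0$ is not admitted there, because $\delta<1$. These pixels become empty, and by connectivity so do all the others. This proves (b).

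The removal of the labels other than $0$ used only the edges of quality $-\infty$. So a relaxed labeling of finite quality gives zero weight to all these labels. The constant labeling $0$ uses only edges of quality $0$ and has quality $-n/2$. This proves (c) and (d). ∎
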